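\documentclass{amsart}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\Gm}{\mathbb{G}_m}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Nm}{\operatorname{Nm}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}
\title[Legendre duality and the Fourier transform]{Legendre duality and the Fourier transform over finite fields of large characteristic.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the homogeneous polynomials which, like the determinant, have a rational multiplicative Legendre transform. Over a finite field whose characteristic is large compared with the degree and the number of variables, we prove that the Fourier transform of each non-zero level set is a multiple of a twisted Kloosterman sum, throughout the domain of the Legendre transform. No group action is assumed. Among nondegenerate forms with integer coefficients, this property characterizes the class. When the Legendre transform is a polynomial, we also prove Poincar\'e duality for the complement of the real or complex zero set.
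\end{abstract}
\maketitle

\section{Introduction}

Let $P$ be a homogeneous polynomial of degree $d$ in $n$ variables. Ekeland \cite{E} observed that, when $P$ is the determinant, the non-convex function $F=\frac dr|P|^{r/d}$ has a single-valued Legendre transform:
\begin{equation}
F^{L}(y)=\frac ds\,|Q(y)|^{s/d},\qquad \frac1r+\frac1s=1,\label{ek}
\end{equation}
where $Q$ is again the determinant. He found the same behaviour for the area spanned by two vectors in $\mathbb{R}^3$. In both cases the reason is that the map $P'/P$ is birational. Polynomials with this property are called \emph{homaloidal}. All of them satisfy (\ref{ek}), with a rational function $Q$ of degree $d$.

The determinant has a second duality. For $N\times N$ matrices over a finite field $\Fq$, a non-trivial additive character $\psi$, and $t\det y\neq0$, one has (see \cite{Ko}):
\begin{equation}
\sum_{\det x=t}\psi(\langle x,y\rangle)=q^{N(N-1)/2}\sum_{u_1\cdots u_N=t\det y}\psi(u_1+\dots+u_N).\label{kondo}
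\end{equation}
Our purpose is to show that the first duality implies the second. If $P$ is homaloidal over $\Fq$, and the characteristic exceeds a bound depending only on $n$ and $d$, then:
\begin{equation}
\sum_{P(x)=t}\psi(\langle x,y\rangle)=\pm\,G^{\,n-d}\sum_{\Nm u=tQ(y)}\theta(u)\,\psi(\Tr u)\label{intro}
\end{equation}
for every $t\ne0$ and every $y$ above which $P'/P$ is an isomorphism (Theorem \ref{main}). Here $G$ is a quadratic Gauss sum, the sign is explicit, and $u$ runs through an \'etale algebra of degree $d$. This algebra and the character $\theta$ depend neither on $t$ nor on $y$. Hence, for every multiplicative character $\chi$, the Fourier transform of $\chi(P)$ at such points is $\pm\chi(Q)^{-1}$ times a product of Gauss sums. Conversely, a nondegenerate integral form whose level sets have a Fourier transform of this shape is homaloidal (Theorem \ref{conv}).

Identities of this kind are known as functional equations of Sato type. Denef and Gyoja \cite{DG} proved them, in large characteristic, for relative invariants of reductive prehomogeneous vector spaces; see also \cite{KP}. Their result includes non-regular spaces and identifies the Gauss sums through the $b$-function, which ours does not, but it needs a group with an open orbit. Etingof, Kazhdan and Polishchuk \cite{EKP} asked when an elementary function has an elementary Fourier transform. They introduced the multiplicative Legendre transform, and they showed over $\mathbb R$ and $\mathbb C$ that a birational gradient is necessary for a phase function. Kogiso and Sato \cite{KS} found quartics which have a functional equation but are not prehomogeneous, and they raised the problem of characterizing all polynomials with a functional equation. Theorems \ref{main} and \ref{conv} solve the analogous problem over finite fields of large characteristic. We do not treat local fields; see \cite{KO} for the higher terms of the stationary phase expansion which appear there.

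That the Fourier transform of $\chi(P)$ has generic rank one for homaloidal $P$ is to be expected from \cite{Br}. The exact formula comes from a variational fact: on a level set of $P$, the linear form $\langle\cdot,y\rangle$ has exactly $d$ critical points and satisfies the Palais--Smale condition. Laumon's stationary phase principle and Katz's rigidity theorem then determine the sum.

In Section 2 we set up the Legendre transform. Section 3 deals with the Palais--Smale condition, Section 4 with formula (\ref{intro}) and some examples, and Section 5 with the converse. In Section 6 we return to the eigenvalue problem of \cite{E}. We use it to show that, when $Q$ is a polynomial, the set $\{P\neq0\}$ satisfies Poincar\'e duality, just as $GL_N$ does.

\section{The Legendre transform.}

Let $k$ be a field in which $2d$ is invertible, and let $P$ be a form of degree $d\geq1$ on $k^n$. Unless otherwise stated, points are taken in an algebraic closure. On $\Omega=\{P\neq0\}$ we set:
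\[
\varphi(x)=\frac{P'(x)}{P(x)},\qquad\Gamma(x)=-\varphi'(x).
\]
The matrix $\Gamma(x)$ is symmetric, and $\varphi$ is homogeneous of degree $-1$. Euler's identity gives:
\begin{equation}
\langle x,\varphi(x)\rangle=d,\qquad\Gamma(x)x=\varphi(x).\label{euler}
\end{equation}
Set $\Omega^\circ=\{x\in\Omega\mid\det\Gamma(x)\neq0\}$ and $\Sigma=\varphi(\Omega^\circ)$.

\begin{definition}
The form $P$ is \emph{nondegenerate} if $\Omega^\circ$ is not empty. It is \emph{homaloidal} if, in addition, $\varphi$ is one-to-one on $\Omega^\circ$.
\end{definition}

In the latter case $\varphi$ is an isomorphism of $\Omega^\circ$ onto the open cone $\Sigma$, since it is \'etale and injective. We define two invertible functions on $\Sigma$ by:
\[
Q(\varphi(x))=\frac1{P(x)},\qquad\Delta(\varphi(x))=\det\Gamma(x).
\]
They are homogeneous of degrees $d$ and $2n$. The function $Q$ is the multiplicative Legendre transform of \cite{EKP}. If $k=\mathbb R$ and $r\neq0,1$, the derivative of $F$ at $x\in\Omega^\circ$ is $y=|P|^{r/d}\varphi(x)$. Then $|Q(y)|=|P|^{r-1}$ and $\langle x,y\rangle-F=\frac ds|P|^{r/d}$, which is (\ref{ek}).

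The next lemma is essentially in \cite[\S3.3]{EKP}.

\begin{lemma}\label{basic}
Let $P$ be nondegenerate.
\begin{enumerate}
\item If $Q(\varphi)P=1$ for some rational function $Q$, then $P$ is homaloidal.
\item If $P$ is homaloidal, then $\varphi^{-1}(\Sigma)=\Omega^\circ$.
\item If moreover $Q$ is a polynomial, then $\Omega^\circ=\Omega$ and $\Sigma=\{Q\neq0\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Differentiating $Q(\varphi)P=1$ and using (\ref{euler}), we get $(Q'/Q)(\varphi(x))=x$ for generic $x$. So $\varphi$ is birational, and (1) follows from Zariski's main theorem.

Let $\sigma:\Sigma\to\Omega^\circ$ be the inverse of $\varphi$. The identity $\sigma(\varphi(x))=x$ extends by density to all of $\varphi^{-1}(\Sigma)$. This proves (2).

If $Q$ is a polynomial, the identities $Q(\varphi)P=1$ and $P(Q'/Q)Q=1$ extend by density to $\Omega$ and to $\{Q\ne0\}$. Hence $\varphi$ and $Q'/Q$ map these two sets into each other, and they are inverse maps. This proves (3).
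\end{proof}

Now fix $t\neq0$ and $y\neq0$. Let $X=\{P=t\}$, which is smooth by (\ref{euler}), and let $h:X\to\mathbb A^1$ be given by $h(x)=\langle x,y\rangle$.

\begin{lemma}\label{crit}
The critical points of $h$ are the points $x=uz$ with $\varphi(z)=y$ and $u^dP(z)=t$, and the critical value is $du$. Such a point is nondegenerate if $z\in\Omega^\circ$. If $u=1$, the determinant of the Hessian is $d\det\Gamma(z)$, up to a non-zero square.
\end{lemma}

\begin{proof}
The point $x$ is critical if and only if $y=u\varphi(x)=\varphi(x/u)$ for some $u\neq0$. If $x+v\in X$, Taylor's formula gives $\langle v,\varphi(x)\rangle=\frac12\langle\Gamma(x)v,v\rangle$ up to terms of order three. So the Hessian of $h$ is the restriction of $u\Gamma(x)$ to $y^\perp$. By (\ref{euler}), this hyperplane is the $\Gamma(x)$-orthogonal of $x$, and $\langle\Gamma(x)x,x\rangle=d$.
\end{proof}

\section{The Palais--Smale condition.}

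We use sheaves with coefficients in $\Lambda=\overline{\mathbb Q}_\ell$, where we may take $\ell=2$. The complex $\cC=Rh_!\Lambda$ on $\mathbb A^1$ computes the compactly supported cohomology of the fibres of $h$. Let $V_b$ be its complex of vanishing cycles at $b$, that is, the cone of the specialization map from the stalk at $b$ to the nearby stalk. The cohomology sheaves of $\cC$ are lisse at $b$ if and only if $V_b=0$. The Euler characteristic of $V_b$ is that of the general fibre minus that of $h^{-1}(b)$.

Since $h$ is not proper, $V_b$ could receive a contribution from infinity. We exclude this by the argument which Broughton \cite{B} used for polynomials on $\mathbb C^n$.

\begin{proposition}\label{ps}
Let $k=\mathbb C$, and assume that $\varphi:\Omega\to\mathbb C^n$ is a proper local diffeomorphism above a neighbourhood of $y$. Then $V_b$ is concentrated in degree $n-2$, and its dimension is the number of critical points in $h^{-1}(b)$.
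\end{proposition}

\begin{proof}
We may assume $n\ge2$, since otherwise $X$ is finite. By Lemma \ref{crit}, there are finitely many critical points, all nondegenerate. In the Hermitian metric, the norm of the differential of $h$ at $x$ is the distance from $y$ to the line $\mathbb C\varphi(x)$. Suppose that it tends to $0$ along a sequence $x_j\in X$. Then there are numbers $u_j\neq0$ with:
\[
\varphi(x_j/u_j)=u_j\varphi(x_j)\longrightarrow y.
\]
By properness, a subsequence of $x_j/u_j$ converges in $\Omega$. Since $u_j^d=t/P(x_j/u_j)$, a further subsequence of $u_j$ converges, and so does the corresponding subsequence of $x_j$. This is the Palais--Smale condition: the differential is bounded below outside any neighbourhood of the critical points.

Let $U$ be a union of small open Milnor balls around the critical points in $h^{-1}(b)$. Above a small disc centred at $b$, the constant vector fields of $\mathbb C$ lift to bounded vector fields on $X\setminus U$ which are tangent to $\partial U$. Since $X$ is closed in $\mathbb C^n$, their trajectories cannot escape in finite time. So $(X\setminus U,\partial U)$ is a trivial fibration over the disc, and it does not contribute to $V_b$. Each ball contributes the reduced cohomology of its Milnor fibre, which has the homotopy type of $S^{n-2}$.
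\end{proof}

Let $\mu_d$ be the group of $d$-th roots of unity.

\begin{proposition}\label{charp}
There is a number $p_0=p_0(n,d)\geq 2d$ with the following property. Let $k$ be algebraically closed of characteristic $p>p_0$, let $P$ be homaloidal, $y\in\Sigma$ and $t=1/Q(y)$. Then the cohomology sheaves of $\cC$ are lisse outside $D=d\mu_d$, and tame at $D$ and at $\infty$. For $b\in D$, the complex $V_b$ has dimension one and lies in degree $n-2$.
\end{proposition}

\begin{proof}
Write $y=\varphi(z)$, so that $X=\{P=P(z)\}$. By Chevalley's theorem, the pairs $(P,z)$ with $P$ homaloidal and $z\in\Omega^\circ$ form a constructible subset of an affine space over $\mathbb Z[1/2d]$. It is a finite union of integral locally closed subschemes $S$. Those which do not dominate $\operatorname{Spec}\mathbb Z$ involve finitely many primes. By Noetherian induction, it is enough to prove the assertion on a dense open subset of any $S$ which does dominate $\operatorname{Spec}\mathbb Z$.

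The complex $\cC$ is defined on $\mathbb A^1_S$ and commutes with base change. The function field of $S$ embeds in $\mathbb C$. So the assertion holds at the generic point, by Lemmas \ref{basic}(2) and \ref{crit}, Proposition \ref{ps} and the comparison theorem.

Let $j$ be the inclusion of $\mathbb A^1_S\setminus D$, and let $\cH$ be a cohomology sheaf of $\cC$. Shrinking $S$, we may assume that $S$ is regular and that $\cH$ is lisse on $D$ and on its complement. By generic base change \cite[Th.\ finitude, 1.9]{D}, we may also assume that $j_*j^*\cH$ commutes with base change on $S$, and that the kernel of $\cH\to j_*j^*\cH$ is lisse on $D$. The kernels and cokernels of the specialization maps then have the same dimensions in all fibres, and so does each cohomology group of $V_b$. Finally, $D\cup\{\infty\}$ is finite \'etale over $S$, and $S$ has generic characteristic zero. By Abhyankar's lemma, $j^*\cH$ is tame in every fibre \cite[4.7.1]{K1}.
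\end{proof}

This argument does not give an explicit value of $p_0$.

\section{The Fourier transform.}

Let $\psi$ be a non-trivial additive character of $\Fq$, let $\rho$ be the quadratic character, and set:
\[
G=\sum_{u\in\Fq}\psi(u^2/2).
\]
Multiplicative characters are extended by $\chi(0)=0$. An \'etale algebra $B$ over $\Fq$ is a finite product of finite extensions of $\Fq$. We write $\Nm$ and $\Tr$ for its norm and trace, and $\delta$ for the determinant of the quadratic form $\Tr(u^2)$.

\begin{theorem}\label{main}
Let $P$ be a homaloidal form of degree $d$ in $n$ variables over a field $\Fq$ of characteristic $p>p_0(n,d)$. There are an \'etale algebra $B$ of degree $d$ and a character $\theta$ of $B^\times$ such that, for all $t\in\Fq^\times$ and $y\in\Sigma(\Fq)$:
\begin{equation}
\sum_{\substack{x\in\Fq^n\\P(x)=t}}\psi(\langle x,y\rangle)=\rho(\delta\Delta(y))\,G^{\,n-d}\sum_{\substack{u\in B\\ \Nm u=tQ(y)}}\theta(u)\psi(\Tr u).\label{kl}
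\end{equation}
Consequently, for every multiplicative character $\chi$ and every $y\in\Sigma(\Fq)$:
\begin{equation}
\sum_{x\in\Fq^n}\chi(P(x))\psi(\langle x,y\rangle)=\gamma(\chi)\,\rho(\Delta(y))\,\chi(Q(y))^{-1},\label{fe}
\end{equation}
where:
\[
\gamma(\chi)=\rho(\delta)\,G^{\,n-d}\sum_{u\in B^\times}\theta(u)\chi(\Nm u)\psi(\Tr u).
\]
If $Q$ is a polynomial, these formulas hold whenever $Q(y)\neq0$. In that case, for all but at most $d$ characters $\chi$, the left-hand side of (\ref{fe}) vanishes whenever $Q(y)=0$.
\end{theorem}

We denote by $\cL_\psi$ and $\cL_\chi$ the Artin--Schreier and Kummer sheaves, and by $\alpha^{\deg}$ the geometrically constant sheaf on which Frobenius acts by $\alpha$. We shall use the following two results.

\medskip
\noindent\textbf{Stationary phase} (Laumon \cite[\S\S2.3--2.4]{L}). Let $\mathcal P$ be a perverse sheaf on $\mathbb A^1$ over a perfect field of characteristic $p$, and let $\lambda$ be the dual variable. For each rational point $b$, the local Galois representation at $\lambda=\infty$ of the Fourier transform of $\mathcal P$ has a direct summand $\cL_\psi(b\lambda)\otimes\mathcal F(V_b)$. Here $V_b$ denotes the vanishing cycles of $\mathcal P$, and $\mathcal F$ is the local Fourier transform. This functor is exact and faithful, and it sends tame representations to tame representations of the same rank. If the field is algebraically closed and $\mathcal P$ is everywhere tame, these summands exhaust the representation, and the Fourier transform is lisse on $\Gm$ and tame at $0$.

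\medskip
\noindent\textbf{Rigidity} (Katz \cite[8.7]{K2}, \cite[8.4.2, 8.5.3]{K3}). Given tame characters $\chi_1,\dots,\chi_d$, take the direct image with compact supports of $\cL_\psi(\sum u_i)\otimes\bigotimes\cL_{\chi_i}(u_i)$ under the product map $\Gm^d\to\Gm$. It lies in degree $d-1$ and is called the Kloosterman sheaf. It is lisse of rank $d$, geometrically irreducible, and tame at $0$ with characters $\chi_i$. Over $\overline{\mathbb F}_q$, every lisse sheaf of rank $d$ on $\Gm$ which is tame at $0$, and whose slopes at $\infty$ are all $1/d$, is a multiplicative translate of a Kloosterman sheaf.

\begin{lemma}\label{sp}
Let $Y$ be a smooth variety of dimension $m$ over $\Fq$, with $q$ odd, let $f:Y\to\mathbb A^1$, and let $\cL$ be lisse of rank one on $Y$. Let $x_0\in Y(\Fq)$ be a nondegenerate critical point of $f$, with Hessian determinant $\eta$, and assume that Frobenius acts trivially on $\cL_{x_0}$. Then the local representation at $\infty$ of the sheaf $\lambda\mapsto H^m_c(Y,\cL\otimes\cL_\psi(\lambda f))$ has the direct summand:
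\[
\cL_\psi(f(x_0)\lambda)\otimes\cL_{\rho^m}(\lambda)\otimes\big((-G)^m\rho(\eta)\big)^{\deg}.
\]
\end{lemma}

\begin{proof}
Compactify $f$ and extend $\cL$ by zero. The point $x_0$ is isolated in the support of the vanishing cycles. So the vanishing cycles at $x_0$ are a direct summand of those of $Rf_!\cL$, and by stationary phase they give a non-zero summand of our representation. This summand depends only on the henselization at $x_0$. There $\cL$ is trivial and, by the Morse lemma, $f-f(x_0)$ is a quadratic form. We may therefore assume that $Y=\mathbb A^m$ and that $f-f(x_0)$ is quadratic. The sheaf then has rank one on $\Gm$, and it is the displayed one by the evaluation of quadratic Gauss sums.
\end{proof}

From now on, $P$ is as in Theorem \ref{main}. Consider the affine map:
\[
\pi:\Omega\times\Sigma\to\Gm\times\Sigma,\qquad\pi(x,y)=(P(x)Q(y),y).
\]
Set $\cK=R^{n-1}\pi_!\cL_\psi(\langle x,y\rangle)$, and let $\cK_y$ be its restriction to $\Gm\times\{y\}$.

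\begin{lemma}\label{fibre}
The other direct images $R^i\pi_!\cL_\psi(\langle x,y\rangle)$ vanish. For every geometric point $y$ of $\Sigma$, closed or not, $\cK_y$ is lisse of rank $d$ and tame at $0$. Its pull-back by $\lambda\mapsto\lambda^d$ is, at $\infty$:
\begin{equation}
\bigoplus_{\zeta\in\mu_d}\cL_\psi(d\zeta\lambda)\otimes(\text{a tame character}).\label{infty}
\end{equation}
\end{lemma}

\begin{proof}
The fibre of $\pi$ above $(\lambda^d,y)$ is $\lambda X$, with $X=\{P=1/Q(y)\}$. So the pull-back of $R\pi_!\cL_\psi$ is the complex:
\[
\lambda\longmapsto R\Gamma_c(X,\cL_\psi(\lambda h))=R\Gamma_c(\mathbb A^1,\cC\otimes\cL_\psi(\lambda b)).
\]
Up to a shift, this is the Fourier transform of $\cC$. By Proposition \ref{charp}, the perverse cohomology sheaves of $\cC$ in degrees other than $n-1$ have no vanishing cycles and are tame at $\infty$. They are therefore constant, and their Fourier transforms vanish on $\Gm$. The remaining one is everywhere tame, with one vanishing cycle at each point of $d\mu_d$. We conclude by stationary phase.
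\end{proof}

\begin{lemma}\label{const}
The characters $\chi_1,\dots,\chi_d$ which occur in the monodromy of $\cK_y$ at $0$, counted with multiplicity, do not depend on $y\in\Sigma$.
\end{lemma}

\begin{proof}
Since $\pi$ is affine, Artin's theorem \cite[4.1.2]{BBD} shows that $\cK[n+1]=R\pi_!\cL_\psi[2n]$ lies in non-negative perverse degrees. The base has dimension $n+1$, so $\cK$ has no non-zero local section supported on a proper closed subset. If $j$ is the inclusion of a dense open set where $\cK$ is lisse, the map $\cK\to j_*j^*\cK$ is therefore injective.

The stalks of $j_*j^*\cK$ are the invariants of the local fundamental groups in the generic stalk, which has dimension $d$. All the stalks of $\cK$ have dimension $d$, by Lemma \ref{fibre}. So these groups act trivially, and $\cK$ is lisse on $\Gm\times\Sigma$.

By Lemma \ref{fibre} at the generic point of $\Sigma$, the sheaf $\cK$ is tame along the smooth connected divisor $\{0\}\times\Sigma$. By Abhyankar's lemma, its local monodromy is then the same on all the transversal lines $\mathbb A^1\times\{y\}$.
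\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For (\ref{kl}) we may assume that $\Sigma(\Fq)$ is not empty. Since $\cK$ is defined over $\Fq$, the family $(\chi_i)$ is stable under $\chi\mapsto\chi^q$. An orbit of length $e$ consists of the conjugates of a character of $\mathbb F_{q^e}^\times$. Let $B$ be the product of these fields, one for each orbit counted with multiplicity, and let $\theta$ be the product of these characters. View $B^\times$ as a torus over $\Fq$, and set:
\[
\cK_B=R^{d-1}\Nm_!\big(\cL_\theta\otimes\cL_\psi(\Tr)\big).
\]
Over $\overline{\mathbb F}_q$ this is the Kloosterman sheaf with characters $\chi_i$.

Let $y\in\Sigma(\Fq)$. We pull $\cK_y$ and $\cK_B$ back by $\lambda\mapsto\lambda^d$ and compare them at $\infty$. Apply Lemma \ref{sp} to $h$ at the critical point $\varphi^{-1}(y)$, and to $\Tr$ on $\{\Nm=1\}$ at the critical point $1$. By Lemma \ref{crit}, the Hessian determinants are $d\Delta(y)$ and $d\delta$ up to squares. We obtain the summands:
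\begin{align}
&\cL_\psi(d\lambda)\otimes\cL_{\rho^{n-1}}(\lambda)\otimes\big((-G)^{n-1}\rho(d\Delta(y))\big)^{\deg}&&\text{for }\cK_y,\label{s1}\\
&\cL_\psi(d\lambda)\otimes\cL_{\theta_0\rho^{d-1}}(\lambda)\otimes\big((-G)^{d-1}\rho(d\delta)\big)^{\deg}&&\text{for }\cK_B.\label{s2}
\end{align}
Here $\theta_0$ is the restriction of $\theta$ to $\Fq^\times$; it comes from the substitution $u\mapsto\lambda u$.

By (\ref{infty}), all the slopes of $\cK_y$ at $\infty$ are $1/d$. By rigidity and Lemma \ref{const}, $\cK_y$ is geometrically the pull-back of $\cK_B$ by a map $a\mapsto c^da$. Then (\ref{s2}) shows that $\cL_\psi(dc\lambda)$ occurs in (\ref{infty}), so that $c^d=1$. The two sheaves are thus geometrically isomorphic and irreducible, whence $\cK_y\simeq\cK_B\otimes\alpha^{\deg}$ for some $\alpha$.

Only one summand of (\ref{infty}) involves $\cL_\psi(d\lambda)$, so this isomorphism matches (\ref{s1}) with (\ref{s2}). It follows that:
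\[
\alpha=(-G)^{n-d}\rho(\delta\Delta(y)).
\]
By the trace formula, the two sums in (\ref{kl}) are $(-1)^{n-1}$ and $(-1)^{d-1}$ times the traces of Frobenius on $\cK_y$ and $\cK_B$ at the point $tQ(y)$. This proves (\ref{kl}). Multiplying by $\chi(t)$ and summing over $t$, we get (\ref{fe}).

Now let $Q$ be a polynomial. By Lemma \ref{basic}, $\Sigma=\{Q\ne0\}$ is isomorphic to $\Omega$. The sum in $\gamma(\chi)$ is a product of Gauss sums, one for each factor of $B$. So $|\gamma(\chi)|^2=q^n$, unless $\theta\cdot(\chi\circ\Nm)$ is trivial on some factor. Each factor excludes at most one $\chi$. For the other characters, the squared moduli of (\ref{fe}) add up, over $\Sigma(\Fq)$, to $q^n\,\#\Omega(\Fq)$. By Plancherel's formula this is already their sum over $\Fq^n$. So the transform vanishes outside $\Sigma$.
\end{proof}

\subsection{Example 1}
For the $N\times N$ determinant, $\Gamma$ is equivalent to the quadratic form $\operatorname{tr}(v^2)$, so that $\Delta=(-1)^{N(N-1)/2}$ up to squares. Since $G^2=\rho(-1)q$, formula (\ref{kondo}) is (\ref{kl}) with $B=\Fq^N$ and $\theta=1$.

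\subsection{Example 2}
Let $P$ be any homaloidal form in $n\geq 2$ variables. For an $n\times(n-1)$ matrix $x$, let $w(x)$ be the vector of its maximal minors, with signs such that $\langle w(x),v\rangle=\det[x\,|\,v]$. Set $\widetilde P(x)=P(w(x))$ and $M=[x\,|\,\varphi(w(x))]$. Then $\det M=d$, and the cofactor matrix of $M$ is $[y\,|\,w(x)]$, where $y=\widetilde P'/\widetilde P$. Taking cofactors again gives $w(y)=d^{\,n-2}\varphi(w(x))$. Hence $y$ determines $w(x)$, and then $M$, for generic $x$. So $\widetilde P$ is homaloidal, with:
\[
\widetilde Q(y)=d^{-d(n-2)}Q(w(y)).
\]
For a sum of three squares, $\widetilde P$ is the square of the area functional of \cite{E}. The construction can be iterated, and Theorem \ref{main} applies to each of the resulting functions of minors in large characteristic.

\subsection{Example 3}
Let $f$ be the Cartan--M\"unzner quartic of an isoparametric hypersurface with four principal curvatures \cite{M}, and set $P=(|x|^4-f)/8$. A generic point lies in a plane, with orthonormal coordinates $(a,b)$, on which $f=\operatorname{Re}(a+ib)^4$ and to which the gradient of $f$ is tangent. On this plane $P=a^2b^2$ and $\varphi=(2/a,2/b)$. So $P$ is homaloidal, with $Q=P/16$. These forms include the definite Clifford quartics of \cite{KS}, most of which are not relative invariants of any prehomogeneous vector space.

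\subsection{Example 4}
Ciliberto, Russo and Simis \cite{CRS} construct irreducible homaloidal forms of arbitrarily high degree in any number $n\geq4$ of variables. Theorem \ref{main} applies to their general reductions as well, since it does not require $Q$ to be a polynomial.

\section{The converse.}

If $P$ has integer coefficients and is homaloidal over $\mathbb Q$, then so are its reductions modulo all large primes. Theorem \ref{main} then gives the hypothesis of the next result, with $R=\Delta$.

\begin{theorem}\label{conv}
Let $P$ be a nondegenerate form of degree $d$ with integer coefficients. Let $W$ be a non-empty open cone in $\mathbb A^n_{\mathbb Z}$. Let $Q$ and $R$ be invertible homogeneous functions on $W$, with $Q$ of degree $d$ and $R$ of even degree. Assume that, for infinitely many primes $p$ and all powers $q$ of $p$, there are a non-trivial $\psi$ and a function $K$ on $\Fq^\times$ with:
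\[
\sum_{P(x)=1}\psi(\langle x,y\rangle)=\rho(R(y))\,K(Q(y))\qquad\text{for all }y\in W(\Fq).
\]
Then $P$ is homaloidal, and its multiplicative Legendre transform is a constant multiple of $Q$.
\end{theorem}

\begin{proof}
Let $X=\{P=1\}$, let $X_y$ be its section by the hyperplane $\langle x,y\rangle=1$, and let $e(y)$ be the Euler characteristic of $X_y$. For $y\in W(\Fq)$, Fourier inversion gives:
\[
q\,\#X_y(\Fq)=\#X(\Fq)+\rho(R(y))\sum_{\lambda\neq0}\psi(-\lambda)K(\lambda^dQ(y)).
\]
Let $y,y'\in W(\overline{\mathbb F}_p)$ satisfy $Q(y)=Q(y')$. Then $X_y$ and $X_{y'}$ have the same number of points over every finite field over which $y$, $y'$, $\sqrt{R(y)}$ and $\sqrt{R(y')}$ are defined. So they have the same zeta function over such a field, and $e(y)=e(y')$.

The pairs with $Q(y)=Q(y')$ and $e(y)\neq e(y')$ form a constructible set over $\mathbb Z[1/2]$. It is empty above infinitely many primes, hence also over $\mathbb C$. On $W(\mathbb C)$ the constructible function $e$ therefore factors through $Q$. It takes a single value $e_0$ as long as $Q(y)$ avoids a certain finite set $Z$.

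Take $x\in X(\mathbb C)$ on a generic line through the origin, and set $y=\varphi(x)/d$. Since $P$ is nondegenerate, $y$ lies in $W$ and Proposition \ref{ps} applies. The fibre $h^{-1}(b)$ is $X_{y/b}$, so the general fibre has Euler characteristic $e_0$. The fibre $h^{-1}(1)$ contains the critical point $x$. By Proposition \ref{ps}, $e(y)\neq e_0$, so that $Q(y)\in Z$.

The rational function $Q(\varphi)P$ has degree $0$, and it thus takes finitely many values on a dense open set. It is a non-zero constant, and Lemma \ref{basic}(1) concludes the proof.
\end{proof}

\section{A variational problem.}

Now let $P$ be real and homaloidal, and assume that $Q$ is a polynomial. Given a positive definite matrix $A$, consider the eigenvalue problem:
\begin{equation}
Ax=P'(x)/P(x).\label{eig}
\end{equation}
For the determinant this is, up to scaling, the homogeneous case of the problem in \cite[\S5]{E}. After a linear change of variables, $A$ is the identity. The solutions are then the critical points of either of the dual functions:
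\[
\Phi(x)=\tfrac12|x|^2-\ln|P(x)|,\qquad\Psi(y)=\tfrac12|y|^2-\ln|Q(y)|.
\]
This is Clarke's duality, in the form used in \cite{E}. Both functions are proper, whereas their critical values are related by $\Phi=d-\Psi$. This forces a symmetry on the topology of $\Omega$.

Let $\Omega_0$ be a connected component of $\Omega(\mathbb R)$, and let $\Sigma_0=\varphi(\Omega_0)$. By Lemma \ref{basic}, $\Gamma$ is invertible on $\Omega_0$. Let $m$ be the number of its negative eigenvalues, and let $o$ be the orientation local system of its positive eigenbundle.

\begin{theorem}\label{pd}
If $P$ is real and homaloidal, and $Q$ is a polynomial, then:
\[
H_j(\Omega_0)\simeq H^{m-j}(\Omega_0;o)\qquad\text{for all }j,
\]
with coefficients in $\mathbb Z$ or $\mathbb Z/2$. If $P$ is complex and homaloidal, and $Q$ is a polynomial, the same holds for $\Omega(\mathbb C)$, with $m=n$.
\end{theorem}

\begin{proof}
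The complex case follows from the real one, applied to $|P|^2$ on $\mathbb R^{2n}$ with the pairing $\operatorname{Re}\langle x,y\rangle$. Its transform is $4^{-d}|Q|^2$, and its matrix $\Gamma$ has signature $(n,n)$.

The functions $\Phi$ and $\Psi$ are proper and bounded below on $\Omega_0$ and $\Sigma_0$. At a critical point we have $|x|^2=d$ and $P(x)Q(x)=1$, so the critical values are bounded. Choose $b$ larger than all of them, and such that $\Phi>d-b$ and $\Psi>d-b$ everywhere. Set:
\[
J(x,y)=-\ln|P(x)|+\langle x,y\rangle-\tfrac12|y|^2=\Phi(x)-\tfrac12|x-y|^2,
\]
\[
E=\{(x,y)\in\Omega_0\times\mathbb R^n\mid d-b\leq J(x,y)<b\}.
\]
We compute $H_c^*(E)$ through each of the two projections. We use two standard facts: a product with a half-open interval has zero compactly supported cohomology, and direct images with compact supports can be computed fibre by fibre.

\emph{First projection.} The fibre above $x$ is a closed ball if $\Phi(x)<b$. Otherwise it is the product of a sphere with a half-open interval. Since $\Phi$ has no critical value in $[b,\infty)$, we get:
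\begin{equation}
H_c^{i}(E)\simeq H^i_c(\{\Phi<b\})\simeq H^i_c(\Omega_0)\simeq H_{n-i}(\Omega_0).\label{first}
\end{equation}

\emph{Second projection.} Fix $y$ and set $w=J(\cdot,y)$, so that $w'=y-\varphi$. If $y\notin\Sigma_0$, there is no critical point. If $y\in\Sigma_0$, there is exactly one, with Hessian $\Gamma$ and value $c=d-\Psi(y)$.

Suppose that $w(x_j)$ is bounded and that $(1+|x_j|)\,|y-\varphi(x_j)|\to0$. By (\ref{euler}), $\langle x_j,y\rangle\to d$, so $\ln|P(x_j)|$ is bounded. Because $Q$ is a polynomial, we obtain $Q(y)=\lim1/P(x_j)\neq0$. Hence $y\in\Sigma_0$, and $x_j$ converges to the critical point.

The sets $\{\alpha\leq w\leq\beta\}$ are closed in $\mathbb R^n$. By the preceding paragraph, the field $w'/|w'|^2$ has at most linear growth on them, away from the critical point. Its flow shows that $w$ is a locally trivial fibration above the regular values. Near the value $c$, the same holds outside a small Morse ball.

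Let $C=\{y\in\Sigma_0\mid\Psi(y)\le b\}$. It is a compact deformation retract of $\Sigma_0$. For $y\notin C$, the fibre of $E$ is a product with $[d-b,b)$ and contributes nothing. For $y\in C$, we may likewise discard the parts $\{w\geq c+\varepsilon\}$ and $\{w<c\}$ of the fibre, where $\varepsilon>0$ is small and independent of $y$.

Let $D_y$ be the small open $(n-m)$-disc around the critical point which is cut out by $w<c+\varepsilon$ in the positive eigenspace of $\Gamma$. It is closed in $\{c\leq w<c+\varepsilon\}$. We claim that restriction to $D_y$ is an isomorphism on $H_c^*$. To check this for a given $y$, we may decrease $\varepsilon$ and discard the exterior of a closed Morse ball. In that ball, choose coordinates with $w=c+|\xi|^2-|\nu|^2$ and $D_y\subset\{\nu=0\}$. The fibres of the projection to $\xi$ are closed balls if $|\xi|^2<\varepsilon$. Otherwise they are empty or half-open shells. This proves the claim.

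The discs $D_y$ form a bundle over $C$, and the Thom isomorphism gives:
\begin{equation}
H_c^i(E)\simeq H^{i-n+m}(C;o)\simeq H^{i-n+m}(\Sigma_0;o).\label{second}
\end{equation}
Since $\varphi$ identifies $\Omega_0$ with $\Sigma_0$, the theorem follows from (\ref{first}) and (\ref{second}).
\end{proof}

In particular $H_m(\Omega_0;\mathbb Z/2)\neq0$. So, if the solutions of (\ref{eig}) are nondegenerate, each component $\Omega_0$ contains a minimizer of $\Phi$ and a solution of Morse index $m$. This is the largest index which the Hessian $A+\Gamma$ can have. For the determinant, $m=N(N-1)/2$, and we recover Poincar\'e duality for $SO(N)$.

The assumption that $Q$ is a polynomial cannot be dropped. The form $x_3(x_1x_3-x_2^2)$ is homaloidal \cite{Do}, but $\Omega(\mathbb C)\simeq\mathbb C^*\times\mathbb C^*\times\mathbb C$ has no homology in degree $3$.

\end{document}
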